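# Separate Experiments Can Nearly Replace a Joint Intervention in Binary Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Some causal effects can be identified only by intervening on many variables at once. We ask how tightly smaller experiments, run separately, can bound such an effect. We consider the effect of a treatment on an outcome that has no other observed parent, with exact data and worst-case experimental outcomes.

For all $t$, $\varepsilon>0$ and $\delta>0$, we construct a binary diagram with $t$ manipulable variables in which only the joint intervention on all $t$ identifies the effect, yet the $t$ single-variable experiments guarantee bounds of width at most $\varepsilon$. The guarantee holds for every positive observational distribution in which the treatment and each pre-treatment variable have conditional probabilities at least $\delta$ given the other pre-treatment variables. Mechanisms and latent variables are unrestricted.

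More generally, any monotone family of identifying interventions is realized by binary diagrams in which experiments nearly identify the effect as soon as the *union* of their targets identifies it. This condition is necessary in every binary diagram. In a second family of diagrams, the width is exponentially small. The proofs rest on a contraction inequality for confounding that passes through a binary variable. Supports matter: with 32-valued variables, the same experiments in the second family can be useless.

## 1 Introduction

Experiments on the causes of a treatment can identify an effect that observational data cannot. The complete theory of this problem requires an intervention to destroy every *hedge*, a subgraph that carries confounding, and to do so within one experiment (Lee et al., 2019; Kivva et al., 2022). Two experiments that each destroy half of the hedges do not suffice. Manipulating many variables together, however, is often impossible.

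Maringgele and Etesami (2026) propose to choose experiments by the width of the bounds they guarantee. Their graphical rules certify that an experiment is useless. Certifying that it is useful takes a polynomial program, which is practical only in small cases. This leaves a basic question about their proposal open: *if only a large joint intervention identifies an effect, can small separate experiments still be guaranteed to determine it almost exactly?*

Narrow bounds are easy to obtain from special data, for instance when almost everyone is treated. We seek guarantees for all non-degenerate data and all experimental outcomes. In the setting of Section 2, we prove the following.

- **An obstruction.** In every binary diagram, experiments whose combined targets leave a hedge intact are useless at the uniform distribution (Section 3).
- **A graphical guarantee.** Suppose confounding must pass, in series, through $\kappa$ parentless binary variables along $t$ routes. If every *two* routes are cut by a common experiment, the width is $O(e^{-\kappa/(10t)})$, under ordering and overlap conditions (Section 4).
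- **The obstruction is the only general one.** For every monotone family of identifying interventions, we construct binary diagrams in which all experiment sets that avoid the obstruction give arbitrarily narrow bounds on regular data. In particular, single-variable experiments can stand in for a joint intervention of any size (Theorem 5.5).
- **Rates and supports.** On suitable diagrams with $n$ binary variables, three non-identifying experiments guarantee width $2^{-\Omega(n)}$ on regular data, and this order of exponent is optimal. Enlarging the supports can destroy such guarantees (Section 5).

### 1.1 Related Work

**Causal identification.** Hedges, and parity models that witness non-identifiability, are due to Shpitser and Pearl (2006). Surrogate experiments were treated by Bareinboim and Pearl (2012), Lee et al. (2019) and Kivva et al. (2022). These criteria ignore supports and do not measure how much ambiguity remains when they fail. Our lower bounds superpose parity models around the uniform distribution, in the spirit of Evans (2018).

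**Experimental design.** Akbari et al. (2025) reduce design for identification to hitting all hedges, and we use their hedge hull. Elahi et al. (2024) give faster algorithms. Saengkyongam and Silva (2020) recover joint effects from single-variable interventions, and Jeunen et al. (2022) go in the opposite direction. Both assume additive Gaussian noise. We make no functional assumption and obtain narrow bounds rather than a point.

**Partial identification and causal bounds.** Zhang et al. (2022) and Duarte et al. (2024) express sharp bounds as polynomial programs. Worst-case width and potency are from Maringgele and Etesami (2026), who also note that experiments that are useless alone may help together. Li et al. (2023) study $\varepsilon$-identifiability under numerical conditions, such as a nearly universal treatment.

**Information decay.** Strong data-processing inequalities control signals that pass through noisy channels (Evans and Schulman, 1999; Polyanskiy and Wu, 2017). Our mechanisms may be deterministic, and a hedge carries confounding over any distance without loss. The situation is closer to secret transmission over a public channel (Maurer, 1993). The potential we track was suggested by the multiplicative behaviour of concurrence along chains of entangled qubits (Gour and Sanders, 2004). Our proofs use none of these results.

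## 2 Preliminaries

**Models.** We fix an acyclic directed mixed graph $\mathcal G$ on $n$ observed variables $\mathbf V$ with known finite supports. A *model* is a structural causal model on $\mathcal G$ with independent exogenous latents of arbitrary domain. Any two children of one latent must be joined by a bidirected edge. Binary variables take values $\pm1$, and a diagram is *binary* if all its observed variables are. Logarithms are natural.

**Query.** The query is $\theta=P(y\mid do(x))$, with $x=y=1$ in the binary case. Throughout the paper:

- $X$ is the only observed parent of $Y$;
- every vertex is an ancestor of $Y$;
- $P(\mathbf V)$ is strictly positive and induced by some model.

Variables other than $X$ and $Y$ are *pre-treatment*. We call $P(\mathbf V)$ *$\delta$-regular* if $X$ and each pre-treatment variable take each of their values with probability at least $\delta$, given any values of all other pre-treatment variables. The uniform binary distribution is $1/2$-regular.

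**Experiments and potency.** An experiment $do(\mathbf Z=\mathbf z)$ has a set $\mathbf Z$ of pre-treatment *targets*, and its *order* is $|\mathbf Z|$. It reveals the law $P_{\mathbf z}$ of all remaining variables. For a set $\mathfrak a$ of experiments, the worst-case width of Maringgele and Etesami (2026) is
$$\mathcal W_\theta(\mathfrak a)=\sup|\theta(\mathcal M)-\theta(\mathcal M')|,$$
taken over pairs of models that induce $P(\mathbf V)$ and agree on every experiment in $\mathfrak a$. The potency is $pot_\theta(\mathfrak a)=\mathcal W_\theta(\emptyset)-\mathcal W_\theta(\mathfrak a)$, and $\mathfrak a$ is *useless* if this is zero.

**C-factors.** Let $Q[\mathbf H]$ be the law of $\mathbf H$ under intervention on all other variables. A *district* is a component of the bidirected graph. We use two facts from Tian and Pearl (2002).

- **(Q1)** If $\mathbf H'\subseteq\mathbf H$ and no vertex of $\mathbf H\setminus\mathbf H'$ has a child in $\mathbf H'$, then $Q[\mathbf H']$ is the marginal of $Q[\mathbf H]$.
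- **(Q2)** $Q[\mathbf H]$ is the product of $Q[\mathbf T]$ over the districts $\mathbf T$ of $\mathcal G[\mathbf H]$. Each $Q[\mathbf T]$ is the product, over $V\in\mathbf T$, of the conditional law of $V$ in $Q[\mathbf H]$ given its predecessors in a topological order.

**Hedges.** A *hedge* is a set $\mathbf F\supsetneq\{Y\}$ that is connected by bidirected edges and in which every vertex has a directed path to $Y$ inside $\mathbf F$. Every hedge contains $X$, and unions of hedges are hedges. The *hull* $\mathbf H(\mathbf Z)$ is the union of $\{Y\}$ and all hedges disjoint from $\mathbf Z$. We say that $\mathbf Z$ *identifies* $\theta$ if $\mathbf H(\mathbf Z)=\{Y\}$. A nonempty set of experiments determines $\theta$ in all positive models exactly when one of its target sets identifies $\theta$ (Kivva et al., 2022).

## 3 What Hedges Imply for Bounds

We first record what a failure of identification forces in every diagram. All proofs are in Appendix A.

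**Proposition 3.1.** *Let $\mathcal G$ be binary and $P(\mathbf V)$ uniform. Let $\mathfrak a$ have target sets $\mathbf Z_1,\dots,\mathbf Z_m$, where $m\ge1$.*

1. *If $\mathbf Z_1\cup\dots\cup\mathbf Z_m$ does not identify $\theta$, then $\mathcal W_\theta(\mathfrak a)=\mathcal W_\theta(\emptyset)=1/2$.*
2. *If no single $\mathbf Z_e$ identifies $\theta$, then $\mathcal W_\theta(\mathfrak a)\ge2^{-mn}$.*

In words, a hedge that survives every experiment leaves the bounds unchanged. When different experiments leave different hedges, the lower bound is tiny. The next two sections show that the width can really be tiny as well.

## 4 Binary Gates

**Definition 4.1 (Gated diagram).** A diagram has $\kappa$ *gates* $W_1,\dots,W_\kappa$ if $\mathbf V$ is partitioned into layers
$$\{Y\},\ \mathbf B_0,\ \{W_1\},\ \mathbf B_1,\ \dots,\ \{W_\kappa\},\ \mathbf B_\kappa,\qquad X\in\mathbf B_\kappa,$$
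such that the following hold.

1. Every bidirected edge stays within a layer or joins consecutive layers.
2. Every gate is binary and has no observed parent.
3. No directed edge other than $X\to Y$ points to an earlier layer, unless it leaves a *free root*. A free root is a parentless pre-treatment vertex of $\mathbf B_\kappa$ with no bidirected edge to $W_\kappa$.

A *$t$-colouring* gives each bidirected neighbour of $W_j$ in $\mathbf B_j$ one of $t$ colours, for every $j$. Two such neighbours of the same gate must have the same colour if a bidirected edge joins them. A set $\mathbf H$ *cuts* a colour if it contains no vertex of that colour. An experiment cuts a colour if its hull does.

Only the gates must be binary. All other supports are arbitrary.

**Strategy overview.** Confounding that survives adjustment is information about $Y$ that reaches $X$ without being visible in the covariates. To relay it invisibly, a gate must mask its output with latents on the side of $X$. A weak mask exposes the information. A strong mask depends noticeably on some colour, and becomes noise when that colour is cut. We measure both losses with the potential
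$$\Phi(h\mid\Pi)=\mathbb E\sqrt{\operatorname{Var}(h\mid\Pi)}.$$

**Lemma 4.2 (One-bit contraction).** *Let $h$ be a bounded real random variable independent of $\Lambda$, and let $\Pi$ be any finite-valued random variable. Let $U$ and $N$ be independent of each other and jointly independent of $(h,\Lambda,\Pi)$. Let $W=\varphi(\Lambda,U,N)\in\{\pm1\}$ and $h^+=\mathbb E[h\mid\Pi,W,U]$. Then*
$$\text{(i)}\quad\Phi(h^+\mid\Pi,W)\le\frac{1+v}{2}\operatorname{sd}(h),\qquad v=\mathbb E\operatorname{Var}(W\mid\Lambda),$$
$$\text{(ii)}\quad\Phi(h^+\mid\Pi,W)\le\sqrt{1-\iota/4}\,\operatorname{sd}(h),\qquad \iota=\mathbb E\operatorname{Var}(W\mid\Lambda,U).$$

The two factors depend on the gate alone. They do not depend on the signal $h$, or on how the visible variable $\Pi$ combines $h$ with $\Lambda$. This lets us compare different experiments.

Fix a model. A latent of $W_j$ is *forward* if it has a child in $\mathbf B_j$, and *backward* otherwise. The *influence* of a set of latents on $W_j$ is the expected variance of $W_j$ given all its other latents. It equals twice the probability that resampling the set changes $W_j$, and it is monotone in the set. Let $v_j$ be the influence of all forward latents.

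Let $\mathbf H$ contain $X$, $Y$ and all gates. A latent of $W_j$ is *severed* if it has no other child in $\mathbf H$. Let $\iota_j(\mathbf H)$ be the influence of the severed latents, and put
$$\ell(\mathbf H)=\sum_{j=1}^\kappa\max\Big\{\frac{1-v_j}{2},\ \frac{\iota_j(\mathbf H)}{8}\Big\}.$$
Fix values outside $\mathbf H$ and write $Q=Q[\mathbf H]$. The *adjusted estimate* is
$$\hat\theta(Q)=\sum_\pi Q(\pi)\,Q(y\mid x,\pi),$$
where $\pi$ ranges over the values of $\mathbf H\setminus\{X,Y\}$.

**Proposition 4.3 (Every model has a fragile colour).** *In a gated diagram, if $Q(x\mid\pi)\ge\beta>0$ for all $\pi$, then*
$$|\hat\theta(Q)-\theta|\le\tfrac12\beta^{-1/2}e^{-\ell(\mathbf H)}.$$
*Given a $t$-colouring, every model has a colour such that $\ell(\mathbf H)\ge\kappa/(10t)$ for all $\mathbf H$ that cut it.*

We call such a colour *fragile*. The analyst does not know which colour it is. The width, however, compares only two models at a time, so it is enough to cut two colours at a time.

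**Theorem 4.4 (Pair criterion).** *Let $\mathcal G$ have $\kappa$ gates and a $t$-colouring. Suppose that:*

1. *every two colours, equal or distinct, are cut by a common experiment in $\mathfrak a$;*
2. *every target has $X$ as its only child;*
3. *$P(x,\mathbf z\mid\mathbf c)\ge\beta>0$ for every experiment $do(\mathbf z)$ in $\mathfrak a$ and all values $\mathbf c$ of the other pre-treatment variables.*

*Then*
$$\mathcal W_\theta(\mathfrak a)\le\varepsilon:=\beta^{-1/2}e^{-\kappa/(10t)}.$$

All three conditions can be checked before any experiment is run. No polynomial program is needed afterwards either. If no experiment identifies $\theta$, let $\hat\theta_e$ be the adjusted estimate on the hull of experiment $e$. Then
$$\bigcup_i\ \bigcap_{e\text{ cuts }i}\big[\hat\theta_e-\varepsilon/2,\ \hat\theta_e+\varepsilon/2\big]$$
contains $\theta$ and has diameter at most $\varepsilon$.

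## 5 Separate versus Joint Experiments

### 5.1 Diagrams with prescribed identifying interventions

Let $\mathbf L$ be a finite set of manipulable variables, called *levers*. In this section experiments target only levers, and set binary levers to $1$.

Let $\mathcal R=(\mathbf R_1,\dots,\mathbf R_t)$ be nonempty subsets of $\mathbf L$, called *routes*. We build diagrams in which a set of levers identifies $\theta$ exactly when it meets every route. This covers every upward-closed family that contains $\mathbf L$ but not $\emptyset$: take as routes the complements of its maximal non-members.

**Definition 5.1.** The diagram $\mathcal G(\mathcal R,\kappa)$ has the following parts.

- *Gates.* There are edges $X\to Y$, $Y\leftrightarrow M_0\leftrightarrow W_1$ and $M_0\to X$, and an edge $W_j\to X$ for each $j\le\kappa$.
- *Relays.* For $j\le\kappa$ and $i\le t$ there is a vertex $M_{j,i}$ with $W_j\leftrightarrow M_{j,i}\leftrightarrow W_{j+1}$, where $W_{\kappa+1}$ means $X$.
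- *Switches.* For each $i$ and $L\in\mathbf R_i$ there is a vertex $S_{i,L}\leftrightarrow L$. The switches of route $i$ form a directed path, in any order, that ends with an edge into $X$. Each $M_{j,i}$ has an edge into the first switch of this path.
- *Levers.* Each lever has edges $L\to X$ and $L\leftrightarrow X$.

The diagram $\mathcal G^+(\mathcal R,\kappa)$ replaces each edge $L\leftrightarrow X$ by a *tether* of $2\kappa$ new vertices:
$$L\leftrightarrow A_{L,1}\leftrightarrow\dots\leftrightarrow A_{L,\kappa}\leftrightarrow X,\qquad A_{L,j}\to C_{L,j}\to L,\qquad C_{L,j}\leftrightarrow W_j .$$

**Lemma 5.2.** *Both diagrams have $\kappa$ gates and a $t$-colouring in which $M_{j,i}$ has colour $i$. An experiment that meets $\mathbf R_i$ cuts colour $i$. A set of levers identifies $\theta$ if and only if it meets every route.*

### 5.2 Exponentially narrow bounds

In the diagrams without tethers, the pair condition is also necessary.

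**Theorem 5.3.** *Let $\mathcal G(\mathcal R,\kappa)$ be binary, and let $\mathfrak a$ consist of experiments of order at most $s$.*

1. *If one experiment meets every route, then $\mathcal W_\theta(\mathfrak a)=0$.*
2. *If every two routes, equal or distinct, are met by a common experiment, then $\mathcal W_\theta(\mathfrak a)\le\delta^{-(s+1)/2}e^{-\kappa/(10t)}$ for every $\delta$-regular $P(\mathbf V)$.*
3. *Otherwise $\mathcal W_\theta(\mathfrak a)\ge1/4$ at the uniform distribution, for every $\kappa$.*

**Example 5.4.** Take $t\ge3$ routes and one lever for each pair of routes, belonging to exactly those two. Identification needs order $\lceil t/2\rceil$. The single-variable experiments guarantee width at most $\delta^{-1}e^{-\kappa/(10t)}$ on $\delta$-regular data. Omitting any one of them leaves width at least $1/4$ at the uniform distribution.

With $\kappa=10t^2$ we have $n=\Theta(t^3)$. Identification then needs order $\Omega(n^{1/3})$, while order one gives width $\delta^{-1}e^{-\Omega(n^{1/3})}$.

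With $t=3$ there are three experiments and $n=4\kappa+12$. The width is at most $\delta^{-1}e^{-(n-12)/120}$. By Proposition 3.1, no binary diagram lets three non-identifying experiments guarantee less than $8^{-n}$.

### 5.3 The union criterion

Part 3 of Theorem 5.3 holds because $X$ can covertly test whether a lever was manipulated, using the edge $L\leftrightarrow X$. A tether makes this test depend on every gate. If the gates rely heavily on the tether, manipulating the lever already destroys the confounding. If some gate hardly uses it, the experiment on that lever can be simulated by reweighting. This gives our main result.

**Theorem 5.5 (Union criterion).** *Let $\mathcal R$ have $t$ routes, let $\kappa\ge2$ satisfy $\kappa\ge10t\log\kappa$, and let $\mathcal G^+(\mathcal R,\kappa)$ be binary. Let $\mathfrak a$ consist of experiments of order at most $s$.*

1. *If the union of the targets identifies $\theta$, then for every $\delta$-regular $P(\mathbf V)$,*
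$$\mathcal W_\theta(\mathfrak a)\le200\,s\,\delta^{-6s-3}\,\frac{\log\kappa}{\kappa}.$$
2. *Otherwise $\mathcal W_\theta(\mathfrak a)=1/2$ and $pot_\theta(\mathfrak a)=0$ at the uniform distribution.*

In words, suppose we know only which sets of manipulable variables identify the effect. For binary variables, this knowledge forces the width to stay away from zero in exactly one case, that of Proposition 3.1(1).

Taking the routes to be singletons gives the largest possible separation.

**Corollary 5.6.** *For $t\ge2$ and $\varepsilon,\delta>0$, there is a binary diagram with $t$ levers and $O_{\varepsilon,\delta}(t^2\log t)$ vertices such that:*

1. *all experiments on fewer than $t$ levers, taken together, fail to identify $\theta$;*
2. *the $t$ single-variable experiments guarantee width at most $\varepsilon$ for every $\delta$-regular $P(\mathbf V)$;*
3. *at the uniform distribution, any $t-1$ of these experiments are together useless.*

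### 5.4 The role of the supports

**Proposition 5.7.** *In $\mathcal G(\mathcal R,\kappa)$ with $t\ge5$, let $X$ and $Y$ be binary and let every other variable have 32 values. Suppose each experiment in $\mathfrak a$ meets at most two routes. Then $\mathcal W_\theta(\mathfrak a)=1/2$ and $pot_\theta(\mathfrak a)=0$ at the uniform distribution.*

For $t\ge5$ this applies to the experiments of Example 5.4. Their guarantee therefore cannot follow from any reasoning that is valid for all supports, such as do-calculus combined with the axioms of probability.

## 6 Conclusion

For binary variables, the order of intervention needed for narrow bounds is not controlled by the order needed for identification. It can be one when identification requires every manipulable variable at once. The reason is that a long chain of binary gates cannot sustain confounding that survives the loss of any one route. Designing for bounds can therefore succeed where every identifying design is infeasible.

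**Limitations.** i) We treat an outcome whose only observed parent is the treatment. ii) The upper bounds need gated diagrams, and the separating diagrams are constructed for the purpose. We do not claim that they are typical, or give a criterion for narrow bounds in every diagram. iii) Distributions are taken as exact. The estimates adjust for many variables, and we give no sample-size guarantee. iv) What is saved is the order of each experiment, not the total number of variables manipulated.

## Appendix A: Omitted Proofs

### A.1 Proof of Proposition 3.1

**Parity models.** Given a hedge $\mathbf F$, choose a spanning tree of its bidirected edges and put an independent uniform latent sign on each tree edge. Let each vertex of $\mathbf F\setminus\{Y\}$ select one child in $\mathbf F$. Let $\sigma^{\mathbf F}_V$ be the product of the signs on the tree edges at $V$ and the values of the vertices that selected $V$. For a fixed assignment $\mathbf v$ and $\mathbf T\subseteq\mathbf F$,
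$$\mathbb E\prod_{V\in\mathbf T}v_V\,\sigma_V^{\mathbf F}=\begin{cases}1&\mathbf T=\emptyset,\\ v_Y&\mathbf T=\mathbf F,\\0&\text{otherwise.}\end{cases}\tag{1}$$
Indeed, for a nonempty proper subset some sign occurs exactly once. For $\mathbf T=\mathbf F$, every factor except $v_Y$ occurs twice.

We specify a model by the mean $m_V\in[-1,1]$ of each variable given its parents and the signs. Unspecified means are zero. Then
$$P_{\mathbf z}(\mathbf v)=2^{-|\mathbf V\setminus\mathbf Z|}\,\mathbb E\prod_{V\notin\mathbf Z}(1+v_Vm_V).$$
The model has *signal* $f$ if this equals $2^{-|\mathbf V\setminus\mathbf Z|}(1+f(\mathbf Z)v_Y)$ whenever $Y\notin\mathbf Z$. Signal zero means a uniform law, and $\theta=(1+f(\{X\}))/2$. Write $\chi_{\mathbf F}(\mathbf Z)=\mathbf 1[\mathbf F\cap\mathbf Z=\emptyset]$. Note that $\chi_{\mathbf F}(\{X\})=0$.

**Part 1.** Let $\mathbf F$ avoid all targets. Put $m_V=\sigma_V^{\mathbf F}$ on $\mathbf F\setminus\{Y\}$ and $m_Y=\pm(1-\sigma_Y^{\mathbf F})/2$. By (1), the two signals are $\pm(1-\chi_{\mathbf F})/2$. They vanish under observation and in every experiment, and give $\theta=3/4$ and $\theta=1/4$. Conversely, $P(x,y)\le\theta\le P(x,y)+1-P(x)$ in every model, so $\mathcal W_\theta(\emptyset)\le1/2$.

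**Part 2.** Let $\mathbf F_e$ avoid $\mathbf Z_e$, and put $K=2^m$. For nonempty $E\subseteq\{1,\dots,m\}$, let $\mathbf F_E=\bigcup_{e\in E}\mathbf F_e$. Define $\sigma^E_V$ from $\mathbf F_E$, using independent signs for different $E$. Put
$$m_V=K^{-1}\sum_{E:\,V\in\mathbf F_E}\sigma_V^E\quad(V\ne Y),\qquad m_Y=\pm K^{-n}\Big(1+\sum_E(-1)^{|E|}K^{|\mathbf F_E|-1}\sigma_Y^E\Big).$$
These means lie in $[-1,1]$. In the expansion of $P_{\mathbf z}$, each vertex contributes at most one index $E$. By (1), a nonzero term uses each index on all of $\mathbf F_E$ or nowhere. Since every $\mathbf F_E$ contains $Y$, it uses at most one index. The signals are therefore
$$\pm K^{-n}\Big(1+\sum_E(-1)^{|E|}\chi_{\mathbf F_E}\Big)=\pm K^{-n}\prod_{e=1}^m(1-\chi_{\mathbf F_e}).$$
They vanish on $\emptyset$ and on every $\mathbf Z_e$, and the two values of $\theta$ differ by $K^{-n}$. ∎

### A.2 Proof of Lemma 4.2

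Adding a constant to $h$ changes neither side, so assume $\mathbb Eh=0$.

**(i)** Replacing $U$ by $(U,N)$ can only increase the left side. So assume $W=\varphi(\Lambda,U)$. Put $v(\lambda)=\operatorname{Var}\varphi(\lambda,U)$ and $a(\lambda)=(1+v(\lambda))/2$.

First work conditionally on one value of $\Pi$. Under this law $U$ keeps its distribution and is independent of $(h,\Lambda)$. Let $(h',\Lambda',U')$ be an independent copy of $(h,\Lambda,U)$. For $w=\pm1$, define
$$p_w(u)=P(\varphi(\Lambda,u)=w),\qquad k_w(u)=\mathbb E[h\mid\varphi(\Lambda,u)=w],$$
with $k_w(u)=0$ if $p_w(u)=0$. Put $D_w=P(W=w)\operatorname{sd}(h^+\mid W=w)$. Since $h^+=k_W(U)$,
$$D_w^2=\tfrac12\,\mathbb E\big[p_w(U)p_w(U')\,(k_w(U)-k_w(U'))^2\big].$$
Let
$$\Delta_w=\mathbf 1[\varphi(\Lambda,U)=\varphi(\Lambda',U')=w]-\mathbf 1[\varphi(\Lambda,U')=\varphi(\Lambda',U)=w].$$
Then
$$\mathbb E[\Delta_w(h-h')\mid U,U']=2p_w(U)p_w(U')\,(k_w(U)-k_w(U')),$$
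$$\mathbb E\big[|\Delta_w|\ \big|\ U,U'\big]\le2p_w(U)p_w(U').$$
Cauchy–Schwarz gives $D_w^2\le\frac14\mathbb E[|\Delta_w|(h-h')^2]$.

Next,
$$|\Delta_1|+|\Delta_{-1}|\le\mathbf 1[\varphi(\Lambda,U)\ne\varphi(\Lambda,U')]+\mathbf 1[\varphi(\Lambda',U)\ne\varphi(\Lambda',U')].$$
To see this, note that both $\Delta_w$ vanish if both indicators do. If just one indicator vanishes, only one value of $w$ can contribute. Averaged over $U$ and $U'$, the right side is $(v(\Lambda)+v(\Lambda'))/2$. This is at most $a(\Lambda)a(\Lambda')$, because $(1-v(\Lambda))(1-v(\Lambda'))\ge0$. As $W$ has only two values,
$$(D_1+D_{-1})^2\le2(D_1^2+D_{-1}^2)\le\tfrac12\mathbb E\big[a(\Lambda)a(\Lambda')(h-h')^2\big]\le\mathbb E[a(\Lambda)]\ \mathbb E[a(\Lambda)h^2].$$

Now take square roots, average over $\Pi$ and apply Cauchy–Schwarz. With unconditional expectations,
$$\Phi(h^+\mid\Pi,W)\le\sqrt{\mathbb E[a(\Lambda)]\ \mathbb E[a(\Lambda)h^2]}=\frac{1+v}{2}\operatorname{sd}(h),$$
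since $h$ is independent of $\Lambda$.

**(ii)** Put $m=\mathbb E[W\mid\Lambda,U]$, $\bar m=\mathbb E[W\mid\Pi,U]$ and
$$d=\mathbb E[(W-\bar m)^2\mid h,\Lambda,\Pi,U]=(m-\bar m)^2+1-m^2 .$$
Since $d\le4$, we have $(m-\bar m)^2\le d\,b$, where $b=1-(1-m^2)/4$. Also $\mathbb E[d\mid\Pi,U]=\operatorname{Var}(W\mid\Pi,U)$. By Cauchy–Schwarz,
$$\operatorname{Cov}(h,W\mid\Pi,U)^2=\mathbb E[h(m-\bar m)\mid\Pi,U]^2\le\operatorname{Var}(W\mid\Pi,U)\ \mathbb E[h^2b\mid\Pi,U].$$
Because $W$ is binary, $\operatorname{Var}(h^+\mid\Pi,U)$ is this squared covariance divided by $\operatorname{Var}(W\mid\Pi,U)$, or zero if that variance vanishes. Since $h$ is independent of $(\Lambda,U)$,
$$\mathbb E\operatorname{Var}(h^+\mid\Pi,U)\le\mathbb E[h^2b]=(1-\iota/4)\,\mathbb Eh^2 .$$
Finally, $\mathbb E[h^+\mid\Pi,U]=\mathbb E[h\mid\Pi]$. Hence
$$\mathbb E\operatorname{Var}(h^+\mid\Pi,W)\le\mathbb E\operatorname{Var}(h^+\mid\Pi)=\mathbb E\operatorname{Var}(h^+\mid\Pi,U).$$
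Jensen's inequality completes the proof. ∎

### A.3 Proof of Proposition 4.3

Work under the intervention on $\mathbf V\setminus\mathbf H$. Let $g=\mathbf 1[Y_x=y]$. This is a function of the latents of $Y$, and $\theta=\mathbb Eg$. By Definition 4.1(1), every latent is of exactly one of three kinds: a latent of $Y$, a latent of a single gate, or *internal* to one $\mathbf B_j$, meaning that all its children lie there.

Define the following.

- $\Pi_0$ lists the free roots in $\mathbf H$. They are functions of the internal latents of $\mathbf B_\kappa$.
- $\Pi_j$ extends $\Pi_{j-1}$ by the variables of $\mathbf H\cap\mathbf B_{j-1}$ and by $W_j$.
- $U_0$ lists the latents of $Y$. For $j\ge1$, $U_j$ lists the forward latents of $W_j$ that are not severed.
- $h_j=\mathbb E[g\mid\Pi_j,U_j]$. In particular $h_0=g$ and $\Phi(h_0\mid\Pi_0)\le1/2$.

**One gate.** The latents of $W_j$ and the internal latents of $\mathbf B_{j-1}$ are independent of $(g,\Pi_{j-1},U_{j-1})$. Together with $(\Pi_{j-1},U_{j-1})$, they determine $(\Pi_j,U_j)$. By the tower property,
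$$h_j=\mathbb E[h_{j-1}\mid\Pi_j,U_j].$$
Condition on $\Pi_{j-1}$. Apply Lemma 4.2 with $h=h_{j-1}$, with $U=U_j$, and with $\Pi$ the variables of $\mathbf H\cap\mathbf B_{j-1}$.

For (i), let $\Lambda$ be all backward latents of $W_j$ and $N$ its severed forward latents. For (ii), let $N$ be all its severed latents and $\Lambda$ the remaining backward ones. The hypotheses hold in both cases, because $\mathbf H\cap\mathbf B_{j-1}$ depends on neither the forward nor the severed latents of $W_j$. Since $(1+v)/2\le e^{-(1-v)/2}$ and $\sqrt{1-\iota/4}\le e^{-\iota/8}$, averaging over $\Pi_{j-1}$ and iterating gives
$$\Phi(h_\kappa\mid\Pi_\kappa)\le\tfrac12e^{-\ell(\mathbf H)}.$$

**The bias.** Let $\Pi$ now list $\mathbf H\setminus\{X,Y\}$, and let $J=\mathbf 1[X=x]$. Both are determined by $\Pi_\kappa$, $U_\kappa$ and the internal latents of $\mathbf B_\kappa$. Given $\Pi_0$, those internal latents are independent of $(g,\Pi_\kappa,U_\kappa)$. Hence $\operatorname{Cov}(g,J\mid\Pi)=\operatorname{Cov}(h_\kappa,J\mid\Pi)$, and
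$$|\hat\theta(Q)-\theta|=\left|\mathbb E\,\frac{\operatorname{Cov}(h_\kappa,J\mid\Pi)}{Q(x\mid\Pi)}\right|\le\beta^{-1/2}\Phi(h_\kappa\mid\Pi)\le\beta^{-1/2}\Phi(h_\kappa\mid\Pi_\kappa).$$
The first inequality is Cauchy–Schwarz. The second follows from the law of total variance and Jensen's inequality.

**The fragile colour.** The children of one latent are pairwise adjacent, so each forward latent has a single colour. Let $\iota_{j,i}$ be the influence on $W_j$ of its forward latents of colour $i$. The inequality of Efron and Stein (1981) states that $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid\text{all inputs but the }i\text{th})$ for independent inputs. Applied given the backward latents, it yields $\sum_i\iota_{j,i}\ge v_j$. Thus
$$\sum_{i=1}^t\max\Big\{\frac{1-v_j}2,\frac{\iota_{j,i}}8\Big\}\ge\max\Big\{\frac{1-v_j}2,\frac{v_j}8\Big\}\ge\frac1{10}.$$
Summing over $j$, some colour $i$ has total at least $\kappa/(10t)$. If $\mathbf H$ cuts $i$, all latents of that colour are severed, so $\iota_j(\mathbf H)\ge\iota_{j,i}$ for every $j$. ∎

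### A.4 Proof of Theorem 4.4

Consider an experiment $do(\mathbf z)$ in $\mathfrak a$. Its law is positive, since $P_{\mathbf z}(\mathbf v\setminus\mathbf z)\ge P(\mathbf v)$. The targets have $X$ as their only child, so $P_{\mathbf z}(\mathbf c)=P(\mathbf c)$. Moreover $P_{\mathbf z}(x,\mathbf c)\ge P(x,\mathbf z,\mathbf c)$. Hence $P_{\mathbf z}(x\mid\mathbf c)\ge\beta$ for every possible outcome.

The hull is reached from $\mathbf V\setminus\mathbf Z$ by alternately restricting to the ancestors of $Y$ and to the district of $Y$. By (Q1) and (Q2), $P_{\mathbf z}$ determines $Q[\mathbf H(\mathbf Z)]$ at any outside values that extend $\mathbf z$. If some hull is $\{Y\}$, this determines $\theta$ and the width is zero.

Otherwise every hull contains $X$, and therefore every gate. In a topological order $X$ and $Y$ come last. A step of type (Q1) averages the conditional probability of $x$ given the pre-treatment variables, and a step of type (Q2) preserves it. So $Q[\mathbf H(\mathbf Z)](x\mid\pi)\ge\beta$.

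Take two models that agree on the data. Choose an experiment that cuts a fragile colour of each. The two models have the same adjusted estimate on its hull, and by Proposition 4.3 both values of $\theta$ lie within $\varepsilon/2$ of it. ∎

### A.5 Proofs of Lemma 5.2 and Theorem 5.3

**Lemma 5.2.** Put $M_0$ in $\mathbf B_0$, put $M_{j,i}$ in $\mathbf B_j$, and put $C_{L,j}$ in $\mathbf B_{j-1}$. Put $X$, the levers, the switches and all $A_{L,j}$ in $\mathbf B_\kappa$. The $A_{L,j}$ are free roots, so Definition 4.1 holds. The bidirected neighbours of $W_j$ in $\mathbf B_j$ are the pairwise non-adjacent relays $M_{j,i}$.

If $L\in\mathbf Z\cap\mathbf R_i$, then $S_{i,L}$ has no bidirected neighbour outside $\mathbf Z$ and is not in the hull. Every directed path from $M_{j,i}$ to $Y$ passes through this switch, so colour $i$ is cut. If all colours are cut, no bidirected path in the hull joins $Y$ to $X$, and the hull is $\{Y\}$.

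Conversely, let $\mathbf F_i$ consist of $Y$, $X$, $M_0$, the gates, the relays and switches of route $i$, and the levers in $\mathbf R_i$ together with any tethers they have. This is a hedge, and it avoids every set of levers that misses $\mathbf R_i$. ∎

**Theorem 5.3.** Part 1 follows from Lemma 5.2. For part 2, $\delta$-regularity and the chain rule give $P(x,\mathbf z\mid\mathbf c)\ge\delta^{s+1}$, so Theorem 4.4 applies.

For part 3, suppose no experiment meets both $\mathbf R_i$ and $\mathbf R_k$. Write $\chi_i=\chi_{\mathbf F_i}$. Then $(1-\chi_i)(1-\chi_k)=0$ on every target set. The first model is that of Section A.1, part 1, built on $\mathbf F_i$ with the plus sign. It has signal $(1-\chi_i)/2$ and $\theta=3/4$.

For the second model, let $\mathbf F=\mathbf F_k$ and $\mathbf F'=\mathbf F\cup\mathbf R_i$. Extend the tree and the signs of $\mathbf F$ by the edges $L\leftrightarrow X$ of the new levers, and let those levers select $X$. Then $\sigma_V^{\mathbf F}=\sigma_V^{\mathbf F'}$ on $\mathbf F\setminus\{X\}$. Put
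$$m_V=\sigma_V^{\mathbf F'}\quad(V\in\mathbf F'\setminus\{X\}),\qquad m_X=(\sigma_X^{\mathbf F}-\sigma_X^{\mathbf F'})/2 .$$
By (1), two nonconstant terms survive: the product over $\mathbf F$ with the first summand of $m_X$, and the product over $\mathbf F'$ with the second. The signal is $(\chi_{\mathbf F}-\chi_{\mathbf F'})/2$, so $\theta=1/2$.

On sets of levers this signal equals $\chi_k(1-\chi_i)/2$. The two signals therefore agree on every experiment, and both vanish under observation. ∎

### A.6 Proof of Theorem 5.5

Part 2 is Proposition 3.1. For part 1, write $\mathbb E_{\mathbf Z}$ for expectation when the levers in $\mathbf Z$ are set to $1$. The bidirected graph has no triangles, so we may assume one shared latent per bidirected edge. In a given model, let $\rho_{L,j}$ be the probability that $W_j$ changes when its latent shared with $C_{L,j}$ is resampled.

**Lemma A.1 (Simulating a lever).** *For each $L$ and $j$ there is a function $w_{L,j}$ with values in $[0,\delta^{-2}]$ that is determined by $P(\mathbf V)$ and involves only $L$, its tether, the relays and the switches, such that the following holds. For every model inducing $P(\mathbf V)$, every set of levers $\mathbf Z\not\ni L$, and every $[0,1]$-valued function $\psi$ of the variables other than $L$ and its tether,*
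$$\big|\mathbb E_{\mathbf Z}[w_{L,j}\psi]-\mathbb E_{\mathbf Z\cup\{L\}}[\psi]\big|\le2\delta^{-2}\rho_{L,j}.$$

*Proof.* Write $A=A_{L,j}$ and $C=C_{L,j}$. Modify the model by feeding $W_j$ an independent copy of the latent it shares with $C$. Under any intervention on levers, the original and modified models produce the same values except with probability $\rho_{L,j}$. It therefore suffices to prove exact equality in the modified model.

There $C$ is a district by itself, with $Q[\{C\}]=P(C\mid A)$. By (Q2), reweighting by
$$w'=\mathbf 1[C=1]\,/\,P(C=1\mid A)$$
adds the intervention $do(C=1)$. Since $C$ is the only child of $A$, (Q1) lets us sum out $A$. In the remaining graph the district of $L$ is
$$\mathbf T=\{L\}\cup\{S_{i,L}:L\in\mathbf R_i\}\cup\{A_{L,1},\dots,A_{L,j-1}\}.$$
As $L$ has no child in $\mathbf T$, summing $Q[\mathbf T]$ over $L$ gives $Q[\mathbf T\setminus\{L\}]$. Let $q$ be the ratio $Q[\mathbf T]/Q[\mathbf T\setminus\{L\}]$ at $L=C=1$. It involves only relays, switches, and tether variables of $L$ other than $A$. It does not depend on $\mathbf Z$.

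By (Q2), a further reweighting by $\mathbf 1[L=1]/q$ adds the intervention $do(L=1)$. Once $L$ is fixed, the intervention on $C$ affects no other variable. So $w_{L,j}=w'\,\mathbf 1[L=1]/q$ gives exact equality.

It remains to express $q$ through $P(\mathbf V)$. The lever $L$, its tether, the relays and the switches form an ancestral set that contains no gate. The modification therefore leaves their observational law unchanged. Reweight this law by $w'$ and sum out $A$. In the resulting factorization only $Q[\mathbf T]$ involves $L$, so $q$ is the conditional probability of $L=1$ given the remaining variables. Thus $q$ is determined by $P(\mathbf V)$. Since $w'$ does not involve $L$, regularity gives $q\ge\delta$. It also gives $w'\le\delta^{-1}$. ∎

**Good experiments.** If one experiment identifies $\theta$, the width is zero, so assume none does. Let $\mathcal M$ and $\mathcal M'$ agree on the data, with fragile colours $i$ and $i'$. The union of the targets meets every route. So there are target sets $\mathbf Z$ meeting $\mathbf R_i$ and $\mathbf Z'$ meeting $\mathbf R_{i'}$.

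Call a target set *good* for a model if its hull has $\ell\ge\log\kappa$ in that model. Since $\kappa/(10t)\ge\log\kappa$, the set $\mathbf Z$ is good for $\mathcal M$ and $\mathbf Z'$ is good for $\mathcal M'$. If either is good for both, the argument of Section A.4 gives
$$|\theta(\mathcal M)-\theta(\mathcal M')|\le\delta^{-(s+1)/2}/\kappa,$$
and we are done.

So suppose that $\mathbf Z$ is not good for $\mathcal M'$ and $\mathbf Z'$ is not good for $\mathcal M$. In particular $i\ne i'$. For $L\in\mathbf Z$, no $C_{L,j}$ lies in $\mathbf H(\mathbf Z)$, so $\iota_j(\mathbf H(\mathbf Z))\ge2\rho_{L,j}$. Hence $\sum_j\rho_{L,j}<4\log\kappa$ in $\mathcal M'$. The same holds in $\mathcal M$ for $L\in\mathbf Z'$.

Put $\rho=8\log\kappa/\kappa$. For each $L\in\mathbf Z\cup\mathbf Z'$, choose one index $j$ such that $\rho_{L,j}\le\rho$ holds in $\mathcal M'$ if $L\in\mathbf Z$, and in $\mathcal M$ if $L\in\mathbf Z'$. For $L$ in both sets, such an index exists because the two sums add up to less than $8\log\kappa$. Let $w_{\mathbf K}$ be the product of the chosen weights over $L\in\mathbf K$.

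**The two models nearly agree on the joint experiment.** Let $\psi$ be any function with values in $[0,\delta^{-2}]$ that involves neither the levers in $\mathbf Z\cup\mathbf Z'$ nor their tethers. Applying Lemma A.1 to one lever at a time gives
$$\mathbb E^{\mathcal M}_{\mathbf Z\cup\mathbf Z'}[\psi]\ \approx\ \mathbb E_{\mathbf Z}[w_{\mathbf Z'\setminus\mathbf Z}\,\psi]\ \approx\ \mathbb E_\emptyset[w_{\mathbf Z\cup\mathbf Z'}\,\psi]\ \approx\ \mathbb E_{\mathbf Z'}[w_{\mathbf Z\setminus\mathbf Z'}\,\psi]\ \approx\ \mathbb E^{\mathcal M'}_{\mathbf Z\cup\mathbf Z'}[\psi].$$
The three middle terms are determined by the data, so they are the same in both models. The first and third comparisons are made in $\mathcal M$ and use levers of $\mathbf Z'$. The second and fourth are made in $\mathcal M'$ and use levers of $\mathbf Z$. The lemma applies at each step because no weight involves another lever or its tether.

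There are at most $4s$ steps. In each, the test function is $\psi$ times at most $2s-1$ weights, so it is at most $\delta^{-4s}$. The total error is at most
$$\tau=8s\,\delta^{-4s-2}\rho .$$

**Conclusion.** Choose $L\in\mathbf Z\cap\mathbf R_i$ and $L'\in\mathbf Z'\cap\mathbf R_{i'}$. Obtain $\mathbf H$ from $\mathbf V$ by deleting:

- the levers in $\mathbf Z\cup\mathbf Z'$ and their tethers;
- the relays of colours $i$ and $i'$;
- the switches of route $i$ up to and including $S_{i,L}$, and those of route $i'$ up to and including $S_{i',L'}$.

Under the joint experiment, $S_{i,L}$ and $S_{i',L'}$ are districts by themselves. Their c-factors are $P(S\mid\text{parents of }S)$, since levers affect neither switches nor relays. Multiply the law by $\mathbf 1[S=1]/P(S=1\mid\text{parents of }S)$ for both switches, a factor of at most $\delta^{-2}$. By (Q2) and (Q1), the marginal on $\mathbf H$ is then $Q[\mathbf H]$.

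Let $Q$ and $Q'$ be this law in $\mathcal M$ and $\mathcal M'$. By the previous step their total variation distance is at most $\tau$. As in Section A.4, both give $x$ conditional probability at least $\beta=\delta^{2s+1}$, because the reweighting involves only pre-treatment variables.

For a fixed $\pi$, put $r=Q(y\mid x,\pi)$ and $r'=Q'(y\mid x,\pi)$, and let $d_{\pm}=(Q-Q')(\pi,x,Y=\pm1)$. Then
$$Q(\pi,x)\,|r-r'|=|(1-r')d_+-r'd_-|\le|d_+|+|d_-| .$$
Summing over $\pi$ and using $Q(\pi)\le Q(\pi,x)/\beta$, we get
$$|\hat\theta(Q)-\hat\theta(Q')|\le\tau+2\tau/\beta\le3\tau/\beta .$$
The set $\mathbf H$ cuts both fragile colours. Proposition 4.3 now gives
$$|\theta(\mathcal M)-\theta(\mathcal M')|\le\frac{\beta^{-1/2}}{\kappa}+192\,s\,\delta^{-6s-3}\frac{\log\kappa}\kappa\le200\,s\,\delta^{-6s-3}\frac{\log\kappa}\kappa .\qquad∎$$

**Corollary 5.6.** Take singleton routes and $s=1$. Then $n=\kappa(3t+1)+2t+3$, and some $\kappa=O_{\varepsilon,\delta}(t\log t)$ meets the hypothesis of Theorem 5.5 and makes its bound at most $\varepsilon$. Claim 1 follows from Lemma 5.2 and Proposition 3.1(2). Claims 2 and 3 are the two parts of Theorem 5.5. ∎

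### A.7 Proof of Proposition 5.7

View each pre-treatment variable as five signs. For $i\le5$ and $V\in\mathbf F_i\setminus\{X,Y\}$, let coordinate $i$ of $V$ equal $\sigma_V^{\mathbf F_i}$, computed from the $i$th coordinates of its parents. Use independent latent signs for different $i$, except that the edge $Y\leftrightarrow M_0$ carries a single sign $U$ common to all five. All other coordinates are independent fair signs. Let $X$ be the majority of $\sigma_X^{\mathbf F_1},\dots,\sigma_X^{\mathbf F_5}$, and let $Y$ have mean $\pm(1-XU)/2$.

Every nonempty subset of $\mathbf F_i\setminus\{X,Y\}$ has a boundary tree edge in the direction of $X$, and the sign on that edge is not $U$. So, by the expansion of Section A.1, the non-intervened pre-treatment variables are uniform given $U$, under observation and in every experiment.

If the targets miss $\mathbf R_i$, multiplying the equations of that coordinate gives $\sigma_X^{\mathbf F_i}=U$. At least three of the five routes are missed, so $X=U$ and $Y$ is an independent fair sign. Both models therefore produce uniform data.

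Under $do(x)$ the product $XU$ is uniform, so the two models give $\theta=3/4$ and $\theta=1/4$. As in Section A.1, $\mathcal W_\theta(\emptyset)\le1/2$. ∎
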